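# Symbolic Models of Smooth Networked Control Systems: Two-Sided Accuracy over a Delay at Half the Entropy Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networked Control Systems (NCS) close a feedback loop over a channel with delays, losses and quantization. The symbolic models of Borri, Pola and Di Benedetto approximate such systems from one side only, and admit a new quantization error at every sample of a delay. We construct models that satisfy the same simulation relation, need no Lyapunov function, and are two-sided over each loop iteration: whatever they produce in one iteration is $\varepsilon$-close to a true plant trajectory. On a compact region these models are generated by finite graphs. For a $C^\infty$ plant of dimension $n$ with finitely many inputs and delays at most $T$, we show that $O(\varepsilon^{-n}e^{(h_*/2+\delta)T})$ nodes suffice, for every $\delta>0$. Here $h_*$ is the topological entropy of the set where pasts and futures fail to be uniformly transversal, and it never exceeds the entropy of the plant. In every dimension $n\ge4$ there are plants for which neither the power of $\varepsilon$ nor the factor $1/2$ can be improved. We use the models for control design and illustrate them on a remotely controlled vehicle.

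## 1 Introduction

In a Networked Control System (NCS), the plant evolves without new commands while messages cross the network. A symbolic model of an NCS therefore has to describe whole stretches of trajectory. With limited bandwidth, a finer quantizer makes the messages longer, and the stretches grow with them. Accuracy and delay must thus be studied together.

Borri, Pola and Di Benedetto [1, Theorem 1] assume an incremental forward complete ($\delta$-FC) Lyapunov function and construct a model related to the NCS by a strong alternating approximate simulation. That model contains every behavior of the NCS, together with behaviors in which quantization errors accumulate throughout the delay. The models of [2,3], which concern networks with several packets in flight, are built from a model of the plant. They grow exponentially with the delay, and the two-sided guarantees of [2] rest on approximately bisimilar plant models, obtained from incremental stability. One-sided models without Lyapunov functions are available from [4], and completeness with respect to disturbances acting at every step from [5].

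Two-sided accuracy over $N$ samples can be obtained by storing output strings in the state [6,7]. This leads to counting distinguishable trajectories. Rate-distortion lower bounds of this kind are given in [8]. For compact manifolds and accuracy $e^{-rN}$, Dong and Qiao [9] bound the count through the topological entropy, and Chen, Xie and Zhou [10] obtain exact formulas for related entropies of $C^\infty$ diffeomorphisms. The count grows at the full entropy rate. We show that the number of nodes of a two-sided model need only grow at half this rate, and for some chaotic plants subexponentially.

The contributions are the following.

– *Two-sided models.* For every plant considered in [1], with or without a Lyapunov function, we obtain the relation of [1, Theorem 1] together with a converse over each iteration (Theorem 1).

– *Half the entropy.* For smooth plants, graphs with $O(\varepsilon^{-n}e^{(h_*/2+\delta)T})$ nodes generate such models on a compact region (Theorem 2, the main result). The bound is optimal in the worst case for $n\ge4$. We also show that models whose states carry whole iterations, as in [1], need the full entropy of the interior of the region (Theorem 3).

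– *Control design.* We derive controllers whose memory, for a given quantizer, is bounded independently of the delay. With a fine enough graph and any positive accuracy margin, the design succeeds whenever some strategy based on the transmitted samples succeeds on the model of [1] (Theorem 4).

Several tools are borrowed. Lemmas 1 and 3 are local versions, uniform in the accuracy, of estimates of the type in [9,10], and rest on [11,12,19,21]. The transversality condition is inspired by Mañé [13] and by its role in shadowing [14]. Splitting a string in two is the meet-in-the-middle idea, and the lower bound adapts the fooling-set argument for palindromes [15]. The control design uses the knowledge construction of [16,17].

Section 2 fixes notation and Section 3 recalls the NCS. Section 4 constructs the models and bounds their size. Section 5 treats control design, Section 6 gives an example, and Section 7 concludes. The Appendix states the notions and theorems taken from the literature.

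## 2 Notation and preliminary definitions

*Notation.* We write $[a;b]=[a,b]\cap\mathbb Z$. Vectors, and finite sequences of vectors, carry the infinity norm. The closed $r$-neighborhood of a point or set $A$ is $\mathcal B_r(A)$. For $w\in\mu\mathbb Z^n$ let $\operatorname{cell}(w)=w+[0,\mu[^n$, and write $[x]_\mu=w$ if $x\in\operatorname{cell}(w)$. The last entry of a sequence $y$ is $y_{\rm last}$. A sequence lies in a set if all its entries do.

*Preliminary definitions.* For a map $g$, let $|g|_d=\max_{1\le j\le d}\sup\|D^jg\|$, with operator norms. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the plant, the sampling time, the compact sets and the parameter $\delta$, but never on the accuracy or the delay bounds.

## 3 Networked Control Systems and Control Problem

We use the NCS of [1] in its sampled form.

**Plant.** The plant $\dot x=f(x,u)$ has state $x\in\mathbb R^n$ and input in a finite set $\mathbf U$. It is locally Lipschitz in $x$ and forward complete. Its time-$\tau$ map under the constant input $u$ is $F_u$. A *$u$-segment* of length $N$ is a sequence $(x,F_u(x),\dots,F_u^{N-1}(x))$. The plant is *smooth* if each $f(\cdot,u)$ is $C^\infty$, in which case $F_u$ is a diffeomorphism onto an open set.

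**Network and holder.** Iteration $k$ starts at sample $M_k$, with $M_1=0$, and lasts $M_{k+1}-M_k\in[N_{\min};N_{\max}]$ samples, where $N_{\min}\ge1$. This duration accounts for waiting, transmission, computation and bounded packet dropouts. We put $T=\tau N_{\max}$.

**Quantizer and controller.** The controller is a finite Moore machine, and the closed loop $\Sigma$ is
$$
\begin{aligned}
&z_{s+1}=F_{v_{k-1}}(z_s),\quad s\in[M_k;M_{k+1}-1],\qquad v_0=\tilde u_0,\\
&w_k=[z_{M_k}]_\mu,\qquad \xi_{k+1}=f_C(\xi_k,w_{k+1}),\qquad v_k=h_C(\xi_k).
\end{aligned}\tag{1}
$$
As in the proof of [1, Theorem 3], $\xi_1$ is selected from $w_1$.

**Bandwidth.** Let $B_{\min}$ be the least channel capacity, $N_{\rm pd}$ the bound on successive dropouts, and $N^+_{\rm pc}$ the relative overhead. For a fixed coded region, the delay formulas of [1, Section 4] give, as $\mu\to0$,
$$
T=\frac n\beta\ln\frac1\mu+O(1),\qquad \beta=\frac{B_{\min}\ln2}{(1+N_{\rm pd})(1+N^+_{\rm pc})}.\tag{2}
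$$

A specification $Q$ consists of a finite set $X_Q\subset\mathbb R^n$, initial states $X_Q^0\subseteq X_Q$, and transitions $T_Q\subseteq X_Q^2$.

**Problem 1.** Given $Q$, $\varepsilon>0$ and $\mu>0$, find a set $\mathbf X_0$ and a controller such that every solution of (1) with $z_0\in\mathbf X_0$ satisfies $\sup_s\|z_s-q_s\|\le\varepsilon$ for some run $(q_s)$ of $Q$ starting in $X_Q^0$.

## 4 Symbolic Models for NCS

We first represent the NCS as a transition system.

**Definition 1** [1]. The system $S(\Sigma)$ has initial states $(x,\tilde u_0)$, $x\in\mathbb R^n$. Its other states are the pairs $(y,u)$, where $u\in\mathbf U$ and $y$ is a segment, for any input, with length in $[N_{\min};N_{\max}]$. There is a transition $(y,u)\xrightarrow{v}(y',v)$ if $y'$ is a $u$-segment of such a length and $y_1'=F_u(y_{\rm last})$. The output of $(y,u)$ is $y$. Outputs of different lengths are at infinite distance.

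The model $S_*$ of [1] replaces segments by sequences of points of $\mu\mathbb Z^n$ in which consecutive points $b,b'$ satisfy
$$
V([F_u(b)]_\mu,b')\le(e^{\lambda\tau}+2)\gamma(\mu).\tag{3}
$$
Here $V$ is a symmetric $\delta$-FC Lyapunov function. We use only that $V(x,x)=0$, that $V(F_u(x),F_u(x'))\le e^{\lambda\tau}V(x,x')$, and that $V(x,x')-V(x,x'')\le\gamma(\|x'-x''\|)$ with $\gamma$ increasing.

Applying the last property twice shows that (3) allows every $b'$ within $2\mu$ of $[F_u(b)]_\mu$. Each state of $S_*$ thus has at least $5^{nN_{\max}}$ successors. Even for $f=0$, some of them are at distance $(N_{\max}-1)\mu$ from all true segments. Condition (G2) below excludes this drift.

Throughout, $X\subset\mathbb R^n$ is compact with nonempty interior.

**Definition 2.** For each $u\in\mathbf U$, let $G_u$ be a finite directed graph with layers $1,\dots,N_{\max}$. Its edges lead from one layer to the next, and its nodes are labelled by points of $\mathbb R^n$. A *word* is the label sequence of a path starting in layer 1. The family $G=(G_u)$ is an *$\varepsilon$-generator on $X$* if, for all $u$:

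- **(G1)** every $u$-segment in $X$ of length at most $N_{\max}$ is within $\varepsilon$ of a word of $G_u$;
- **(G2)** every word of $G_u$ is within $\varepsilon$ of a $u$-segment.

**Definition 3.** Given an $\varepsilon$-generator $G$, let $Y_{u,N}$ consist of the words of $G_u$ of length $N$, together with a countable dense subset of the $u$-segments of length $N$ that do not lie in $X$. The system $S(G)$ has:

- initial states $(y,\tilde u_0)$ with $y\in Y_{\tilde u_0,1}$;
- further states $(y,v)$ with $y\in Y_{u,N}$, $u,v\in\mathbf U$, $N\in[N_{\min};N_{\max}]$;
- a transition $(y,u)\xrightarrow{v}(y',v)$ if $y'\in Y_{u,N}$, $N\in[N_{\min};N_{\max}]$, and $F_u(\mathcal B_\varepsilon(y_{\rm last}))$ meets $\mathcal B_\varepsilon(y_1')$;
- output $y$ at $(y,u)$.

**Theorem 1.** *For every plant and every $\varepsilon>0$, an $\varepsilon$-generator on $X$ exists. For each such generator, $S(G)\preceq^{s,\rm alt}_\varepsilon S(\Sigma)$, through a relation that covers all states of $S(\Sigma)$. Conversely, in every transition $(y,u)\xrightarrow{v}(y',v)$ of $S(G)$, the output $y'$ is within $\varepsilon$ of a $u$-segment.*

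*Proof.* For each $u$ and $N\le N_{\max}$, the $u$-segments of length $N$ in $X$ have a finite $\varepsilon$-dense subset. Taking a separate chain of nodes for each of its elements gives a generator.

Relate $(y,u)$ to $(z,u)$ when $\|y-z\|\le\varepsilon$. Conditions (i) and (ii) of the Appendix are immediate. By (G1) and Definition 3, every $u$-segment of length $N\le N_{\max}$ is within $\varepsilon$ of an element of $Y_{u,N}$. The relation therefore covers all states.

Given a related pair and a transition $(z,u)\xrightarrow{v}(z',v)$, choose $y'\in Y_{u,N}$ within $\varepsilon$ of $z'$. The point $z_1'=F_u(z_{\rm last})$ shows that $(y,u)\xrightarrow{v}(y',v)$. All inputs are enabled in $S(\Sigma)$, so (iii) holds. The last assertion follows from (G2). ∎

We now look for small generators. For a compact set $K$, let $\Lambda_u(K)$ be the compact set of points that have a two-sided $F_u$-orbit in $K$. Let $h_u(K)$ be the topological entropy of $F_u$ on $\Lambda_u(K)$ divided by $\tau$, with value $0$ if $\Lambda_u(K)$ is empty.

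For a $u$-segment $y$ of length $N$ of a smooth plant, put
$$
E^+(y)=\{v:\|DF_u^{i}(y_1)v\|\le1,\ 0\le i<N\},\qquad
E^-(y)=\{v:\|DF_u^{-i}(y_{\rm last})v\|\le1,\ 0\le i<N\}.
$$
These are the first-order displacements of one end that move the whole segment by at most $1$.

**Definition 4.** Fix a compact set $X'$ containing $X$ in its interior. A point $z\in X$ is *transversal* for $u$ if there is $r>0$ such that
$$
\mathcal B_r(0)\subseteq E^-(y)+E^+(y')\tag{4}
$$
for all $u$-segments $y,y'$ in $X'$, of any lengths, with $y_{\rm last},y_1'\in\mathcal B_r(z)$. The other points of $X$ form a compact set $\Theta_u$. We set
$$
h_*=\max_u h_u(\Theta_u),\qquad h=\max_u h_u(X),\qquad h^\circ=\max_u\ \sup_{K\subset\operatorname{int}X}h_u(K).
$$

Both $h_*$ and $h^\circ$ are at most $h$. By monotonicity, $h^\circ=h$ for $X=[-R,R]^n$ and all but countably many $R$.

In the lemmas below, the plant is smooth, $u$ is fixed, $F=F_u$, and "segment" means $u$-segment.

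**Lemma 1.** *Let $K$ be compact and $\delta>0$.*

*(i) There are $\rho,C>0$ such that, for all $N$ and $\eta\in\,]0,1]$, every set of segments of length $N$ in $K$ with diameter at most $\rho$ splits into at most $C\eta^{-n}e^{\delta\tau N}$ classes of diameter at most $\eta$.*

*(ii) For every $\rho>0$ there are $a,C>0$ such that, for all $N$, the segments of length $N$ in $\mathcal B_a(K)$ split into at most $Ce^{(h_u(K)+\delta)\tau N}$ classes of diameter at most $\rho$.*

*Proof.* (i) Cut off $f$ outside a ball containing all trajectories of duration $\tau$ from $K$. The segments in $K$ do not change, and all derivatives of $F$ become bounded. Let $\ell\ge1$ bound $\|DF\|$.

For an order $d$, the chain rule gives $A_0=A_0(d)\ge1$ such that $|g\circ g'|_d\le A_0|g|_d$ whenever $|g'|_d\le1$. With $A_1$ from (T1) in the Appendix, choose first $d$ and then $m$ so that
$$
P:=A_1(A_0\ell^m)^{n/d}\le e^{\delta\tau m}.
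$$
Choose $\rho_0\le\ell^{-m}$ so small that $\Phi(x)=\rho_0^{-1}F^m(\rho_0x)$ satisfies $|\Phi|_d\le\ell^m$. Put $\rho=\rho_0/2$.

Let $\bar z$ belong to the given set of segments. The first samples of the set, divided by $\rho_0$, lie in a cube of side 1, which we parametrize by a translation of $[0,1]^n$. Suppose that a parametrization $\sigma$ satisfies $|\Phi^j\circ\sigma|_d\le1$. Apply (T1) to $\Phi^{j+1}\circ\sigma$ and the unit ball centered at $\Phi^{j+1}(\bar z_1/\rho_0)$. This replaces $\sigma$ by at most $P$ maps $\sigma\circ\psi$ with the same property for $j+1$. None of the first samples is lost as long as $(j+1)m<N$.

After $k=\lfloor(N-1)/m\rfloor$ steps there are at most $e^{\delta\tau N}$ maps $\sigma$, and $\Phi^j\circ\sigma$ is 1-Lipschitz for all $j\le k$. Hence $F^i\circ(\rho_0\sigma)$ is 1-Lipschitz for all $i<N$. Splitting each parameter cube into $\lceil1/\eta\rceil^n$ subcubes proves (i).

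(ii) Write $\Lambda=\Lambda_u(K)$. If $\Lambda$ is empty, compactness shows that for small $a$ the segments in $\mathcal B_a(K)$ have bounded length, and we are done.

Otherwise, by the definition of entropy, for some $m$ the segments of length $m$ in $\Lambda$ have a $\rho/4$-dense subset with at most $e^{(h_u(K)+\delta)\tau m}$ elements. There are $a$ and $q$ such that the middle $m$ samples of any segment of length $m+2q$ in $\mathcal B_a(K)$ are within $\rho/4$ of a segment in $\Lambda$. Indeed, counterexamples with $a\to0$ and $q\to\infty$ would have a subsequence converging to a two-sided orbit in $K$, which lies in $\Lambda$.

Now remove $q$ samples at each end of a given segment and divide the rest into blocks of length $m$. Classify each block by an element of the dense subset within $\rho/2$ of it. Classify the at most $2q+m$ remaining samples by a fixed finite partition of $\mathcal B_a(K)$ into sets of diameter at most $\rho$. ∎

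The next lemma joins two segments near a transversal point, with constants independent of their lengths.

**Lemma 2.** *Let $K\subseteq X\setminus\Theta_u$ be compact. There are $r>0$ and $D\ge1$, with $\mathcal B_r(X)\subseteq X'$, such that the following holds. Let $y,y'$ be segments in $\mathcal B_r(X)$ with $y_{\rm last},y_1'\in\mathcal B_r(z)$ for some $z\in K$. Then there are segments $w,w'$ with $w_{\rm last}=w_1'$ and*
$$
\max\{\|w-y\|,\|w'-y'\|\}\le D\|y_{\rm last}-y_1'\|.
$$

*Proof.* By compactness, one radius $r_0\le1$ works in Definition 4 for all points of $K$. We may assume $\mathcal B_{r_0}(X)\subseteq X'$. Put $r=r_0^2/10$ and $D=2/r_0$.

We use a penalization argument in the style of Ekeland's principle. Let $e(w,w')=\max\{\|w-y\|,\|w'-y'\|\}$. On the compact set of pairs of segments with $e\le r_0/2$, minimize
$$
\Psi=\|w_1'-w_{\rm last}\|+\tfrac{r_0}2\,e(w,w').
$$
Comparison with $(y,y')$ shows that a minimizer has $e\le D\|y_{\rm last}-y_1'\|\le2Dr<r_0/2$.

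Suppose that $\Delta=w_1'-w_{\rm last}\ne0$. Both segments lie in $X'$ and their adjacent ends lie in $\mathcal B_{r_0}(z)$. By (4), $r_0\Delta/\|\Delta\|=v+v'$ with $v\in E^-(w)$ and $v'\in E^+(w')$. For small $t>0$, take the segment ending at $w_{\rm last}+tv$ and the segment starting at $w_1'-tv'$. The gap decreases by $r_0t$, while $e$ increases by at most $t+o(t)$. Thus $\Psi$ decreases, a contradiction. ∎

We can now state the main result.

**Theorem 2.** *Let the plant be smooth and let $\delta>0$. There is a constant $C$ such that, for all $\varepsilon\in\,]0,1]$ and all delay bounds, some $\varepsilon$-generator on $X$ has at most*
$$
C\,\varepsilon^{-n}\,e^{(h_*/2+\delta)T}
$$
*nodes.*

*Proof.* Fix $u$. We cut trajectories at boundedly many transversal points, and let each node remember only one half of the current piece.

*Constants.* Take $\rho$ from Lemma 1(i) for $X$, and then $a$ from Lemma 1(ii) for $\Theta_u$ and this $\rho$. Let
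$$K=\{x\in X:\operatorname{dist}(x,\Theta_u)\ge a\},$$
with $K=X$ if $\Theta_u$ is empty. Take $r,D$ from Lemma 2, and let $\ell\ge1$ be a Lipschitz constant of $F$ on $X'$. Partition $X$ into $C_\rho$ sets of diameter at most $\rho$, and choose an integer $J\ge1$ with $C_\rho^{1/J}\le e^{\delta\tau}$. None of these choices depends on $\varepsilon$ or $N_{\max}$. Put
$$
L=\lceil N_{\max}/J\rceil,\qquad \eta=(5D\ell)^{-J}\min\{\varepsilon,\ r/(2\ell)\}.
$$
Then $\eta\ge c\varepsilon$.

*Pieces.* For $1\le s\le t\le N_{\max}$, a *piece on $[s;t]$* is a segment in $X$, indexed by $[s;t]$, whose samples of index at least $s+L$ lie in $\mathcal B_a(\Theta_u)$. Its *first half* consists of the samples of index at most $(s+t)/2$. Its *second half* consists of the others, and is absent if $s=t$.

Each half has length at most $\lceil N_{\max}/2\rceil$. It consists of at most $L$ samples in $X$, followed by a possibly empty segment in $\mathcal B_a(\Theta_u)$. By Lemma 1(ii), the first halves of the pieces on $[s;t]$ split into at most $C\,C_\rho^Le^{(h_*+\delta)T/2}$ classes of diameter at most $\rho$. We have $C_\rho^L\le C_\rho e^{\delta T}$. Lemma 1(i) therefore refines these classes into at most
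$$
M=C\eta^{-n}e^{(h_*/2+2\delta)T}
$$
classes of diameter at most $\eta$. The same holds for the second halves.

*The graph.* For each interval $[s;t]$ and each nonempty class of first or second halves, create a chain with one node in each layer occupied by that half. Label it by a member of the class. Add two kinds of edges.

- (a) Join the end of a first-half chain to the start of a second-half chain of the same interval if some piece has its halves in these two classes.
- (b) If $t-s+1\ge L$, join a node of $[s;t]$ in layer $t$, labelled $b$, to a node of an interval $[t+1;t']$ in layer $t+1$, labelled $b'$, whenever some $x\in X$ satisfies
$$F(x)\in K,\qquad\|x-b\|\le\eta,\qquad\|F(x)-b'\|\le\eta.$$

The graph has at most $N_{\max}^3M\le C\varepsilon^{-n}e^{(h_*/2+3\delta)T}$ nodes.

*Condition (G1).* Let $(z_1,\dots,z_N)$ be a segment in $X$ with $N\le N_{\max}$. Put $s_1=1$. Let $s_{j+1}$ be the first index $i\in[s_j+L;N]$ with $z_i\in K$, and stop if there is none. Cutting just before each $s_{j+1}$ divides $z$ into pieces, all but the last of length at least $L$. The chains of their halves are joined by edges (a) and (b). The resulting word is within $\eta\le\varepsilon$ of $z$.

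*Condition (G2).* A path from layer 1 visits consecutive intervals $[s_1;t_1],\dots,[s_p;t_p]$. All but the last have length at least $L$, so $p\le J$. By (a), on each interval the word is within $\eta$ of a piece $y^j$, truncated if the path ends early.

We claim that the word, up to the end of its $j$-th part, is within $e_j=(5D\ell)^{j-1}\eta$ of a single segment. This holds for $j=1$. Suppose that it holds for some $j<p$, with the segment $w$. Let $x$ be the point that justifies the edge (b) leaving layer $t_j$. Then
$$
\|F(w_{\rm last})-F(x)\|\le\ell(e_j+\eta)\le2\ell e_j\le r,
$$
and the first sample of $y^{j+1}$ is within $2\eta\le r$ of $F(x)\in K$. All labels lie in $X$, so $w$ extended by one sample lies in $\mathcal B_r(X)$.

Lemma 2 applies to this extension and $y^{j+1}$, with a gap of at most $4\ell e_j$. It yields a segment within $e_j+4D\ell e_j\le e_{j+1}$ of the longer word. This proves the claim, and $e_p\le\varepsilon$ gives (G2).

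Summing over $u$ and replacing $\delta$ by $\delta/3$ completes the proof. ∎

The exponent $h_*$ can vanish even when the plant is chaotic.

**Proposition 1.** *For a smooth plant, $h_u(\Theta_u)=0$ in each of the following cases:*

1. *$n\le2$;*
2. *every recurrent point of $F_u$ in $X$ is an equilibrium;*
3. *$\Lambda=\Lambda_u(X')$ contains no equilibrium and is hyperbolic. That is, it has a continuous invariant splitting $E^{\rm s}\oplus\mathbb Rf(\cdot,u)\oplus E^{\rm u}$, with $E^{\rm s}$ uniformly contracted in forward time and $E^{\rm u}$ in backward time.*

*Proof.* In case 1, cut off the vector field and view the flow on a two-dimensional torus, adding a constant coordinate if $n=1$. Then $h_u(X)=0$ by (T5). In case 2, Poincaré recurrence shows that invariant measures are carried by fixed points, so $h_u(X)=0$ by (T2).

In case 3, it suffices to show that every $z\in\Lambda\cap X$ is transversal. Extend the splitting continuously near $\Lambda$, and fix a narrow cone field around $E^{\rm s}$. For some $k$, the derivative $DF^{-k}$ maps these cones strictly into themselves on $\Lambda$ and more than doubles their vectors. By continuity, the same holds along segments in a neighborhood of $\Lambda$.

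By the compactness argument of Lemma 1(ii), a segment $y'$ in $X'$ that starts close enough to $z$ stays in this neighborhood, except for boundedly many final samples. Pull $E^{\rm s}$ back along $y'$ in steps of $k$. This gives a subspace in the cone at $y_1'$ on which all derivatives $DF^i$ along $y'$ are uniformly bounded. The same argument applies in backward time to $E^{\rm u}$ and segments ending near $z$. Finally, $DF^i(x)f(x,u)=f(F^i(x),u)$ is bounded along segments in $X'$. For narrow cones, the three subspaces span $\mathbb R^n$ with uniformly bounded projections, which gives (4). ∎

To prove optimality, we need many separated segments.

**Lemma 3.** *Let $K\subset\operatorname{int}X$ be compact with $h_u(K)>0$, and let $\delta>0$. There are $c,\varepsilon_0>0$ such that, for all $N$ and $\varepsilon\le\varepsilon_0$, one can find at least $c\varepsilon^{-n}e^{(h_u(K)-\delta)\tau N}$ segments of length $N$ that are pairwise more than $2\varepsilon$ apart and whose samples have their $\varepsilon$-neighborhoods in $X$.*

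*Proof.* Put $\kappa=\delta\tau/(3n+2)$. By (T2), choose an ergodic measure $\nu$ on $\Lambda_u(K)$ with entropy greater than $\tau h_u(K)-\kappa$.

By (T3) and Cramer's rule, there are a constant $D$ and a set $\Gamma\subseteq\Lambda_u(K)$ with $\nu(\Gamma)>1/2$ such that the following holds. For each $x\in\Gamma$ there is an invertible matrix $B$ for which the columns $\phi_j(k)$ of $DF^k(x)B$, and the rows $\phi^j(k)$ of its inverse, satisfy
$$
\|\phi_j(k)\|\le De^{(\chi_j+\kappa)k},\qquad\|\phi^j(k)\|\le De^{(-\chi_j+\kappa)k}\qquad(k\ge0).
$$
Rows are normed as linear functionals. By (T4), for some $\rho>0$ and all $N$, the set $\Gamma$ contains at least $ce^{(\tau h_u(K)-2\kappa)N}$ points whose segments of length $N$ are pairwise more than $\rho$ apart.

Fix one such segment $(x_0,\dots,x_{N-1})$. Define $(\mathcal L\xi)_k=\xi_k-DF(x_{k-1})\xi_{k-1}$ for $1\le k<N$. The kernel of $\mathcal L$ has dimension $n$. Since $\sum_j\phi_j(k)\phi^j(k)$ is the identity, a right inverse of $\mathcal L$ is
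$$
(\mathcal Tg)_k=\sum_{j:\chi_j\le0}\ \sum_{1\le l\le k}\phi_j(k)\phi^j(l)g_l-\sum_{j:\chi_j>0}\ \sum_{k<l<N}\phi_j(k)\phi^j(l)g_l .
$$
Its norm is at most $nND^2e^{2\kappa N}\le Ce^{3\kappa N}$.

The sequence $(x_k+\xi_k)$ is a segment exactly when $\mathcal L\xi=R(\xi)$, where
$$
R(\xi)_k=F(x_{k-1}+\xi_{k-1})-F(x_{k-1})-DF(x_{k-1})\xi_{k-1}.
$$
Put $s=s_0e^{-3\kappa N}$, with $s_0\le\rho/8$ and $\mathcal B_{3s_0}(K)\subseteq X$. On the ball $\|\xi\|\le2s$, the map $R$ is $Cs$-Lipschitz, and $R(0)=0$. For $s_0$ small, independently of $N$ and $x$, the map $\mathcal TR$ is therefore $\frac12$-Lipschitz on this ball.

For every $\zeta\in\ker\mathcal L$ with $\|\zeta\|\le s$, the contraction principle gives a solution of $\xi=\zeta+\mathcal TR(\xi)$ in the ball, and hence a segment. Two such solutions satisfy $\|\xi-\xi'\|\ge\frac23\|\zeta-\zeta'\|$. A volume comparison in $\ker\mathcal L$ gives at least $(s/3\varepsilon)^n$ values of $\zeta$ that are pairwise more than $3\varepsilon$ apart. Their segments are more than $2\varepsilon$ apart.

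Segments obtained from different base segments are more than $\rho-4s\ge\rho/2$ apart. Take $\varepsilon_0=s_0$ and multiply the two counts. ∎

**Theorem 3.**

*(a) For every $n\ge4$ and $H>0$, there are a smooth plant with one input value and a box $X$ such that $h_*=h=H$ and the following holds. For every $\delta>0$ there are $c,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and all delay bounds, every $\varepsilon$-generator on $X$ has at least $c\varepsilon^{-n}e^{(H/2-\delta)T}$ nodes.*

*(b) For any smooth plant, consider the systems $S$ with $S\preceq_\varepsilon^{s,\rm alt}S(\Sigma)$ through a relation covering all states of $S(\Sigma)$, as the relation of [1] does. Let $\mathsf s$ be the least number of states with output in $X$ among these systems. For every $\delta>0$ there are $c,C,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and all delay bounds,*
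$$
c\,\varepsilon^{-n}e^{(h^\circ-\delta)T}\le\mathsf s\le C\varepsilon^{-n}e^{(h+\delta)T}.
$$

*Proof.* (a) Take a smooth, compactly supported vector field $g$ on $\mathbb R^{n-1}$ whose flow $\varphi^t$ has entropy $H$. One is obtained by suspending a horseshoe in $\mathbb R^3$, adding constant coordinates, cutting off, and rescaling time. Let $Y$ be a cube containing the support of $g$ in its interior. Set $X=[-2,2]\times Y$ and consider
$$
\dot\alpha=\cos\alpha,\qquad\dot z=g(z)\sin\alpha.\tag{5}
$$
Recurrent points have $\cos\alpha=0$, and there the flow of $z$ is $\varphi^{\pm t}$. Hence $h=H$ by (T2). The solutions with $|\alpha|<\pi/2$ are
$$
\alpha(t)=\arctan\sinh(t-t_0),\qquad z(t)=\varphi^{\ln\cosh(t-t_0)}(p).\tag{6}
$$
They satisfy $z(t)=z(2t_0-t)$.

Let $m=\lfloor(N_{\max}-1)/2\rfloor$. If $m\tau<4$, the claim holds because layer 1 needs at least $c\varepsilon^{-n}$ nodes. Otherwise, sample (6) at the times $i\tau$, $i\in[-m;m]$, for $p\in Y$ and $t_0\in[0,1]\cap4\varepsilon\mathbb Z$. By (G1), assign a path to each pair $(t_0,p)$.

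Suppose that the paths of $(t_0,p)$ and $(t_0',p')$ share their middle node. Their values of $\alpha(0)$ differ by at most $2\varepsilon$. Since $1/\cosh1>1/2$, it follows that $t_0=t_0'$.

Follow the first path up to the shared node, and the second afterwards. By (G2), the resulting word is within $\varepsilon$ of the samples of a solution $(\tilde\alpha,\tilde z)$. The vector field (5) is bounded and globally Lipschitz. By Gronwall's inequality, this solution is within $C\varepsilon$ of the first solution on $[-m\tau,0]$ and of the second on $[0,m\tau]$. For small $\varepsilon$ it has the form (6), with $|\tilde t_0-t_0|\le C\varepsilon$. For $t\in[2,m\tau]$ we obtain
$$
z(t)=z(2t_0-t)\approx\tilde z(2t_0-t)\approx\tilde z(2\tilde t_0-t)=\tilde z(t)\approx z'(t),
$$
where each $\approx$ denotes an error of at most $C\varepsilon$.

On this interval, $\ln\cosh(t-t_0)$ takes all values in $[2,m\tau-2]$. A second use of Gronwall's inequality gives $\|\varphi^s(p)-\varphi^s(p')\|\le C'\varepsilon$ for all $s\in[0,m\tau]$.

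Lemma 3, applied to $g$ on $Y$, provides at least $c\varepsilon^{-(n-1)}e^{(H-\delta)\tau m}$ points $p$ of which no two satisfy this inequality. There are at least $1/(4\varepsilon)$ values of $t_0$. All the resulting pairs have different middle nodes, which proves the bound. Comparing it with Theorem 2 gives $h_*\ge H$, so $h_*=H$.

(b) By Lemma 1, the $u$-segments of length $N$ in $X$ have an $\varepsilon$-dense subset with at most $C\varepsilon^{-n}e^{(h+\delta/2)\tau N}$ elements. The generator made of the corresponding separate chains gives the upper bound through Theorem 1.

For the lower bound, outputs that are more than $2\varepsilon$ apart require different related states. If $h^\circ>0$, apply Lemma 3 with $N=N_{\max}$ and $h_u(K)$ close to $h^\circ$. If $h^\circ=0$, the initial states in a fixed ball inside $X$ already require $c\varepsilon^{-n}$ states. ∎

Substituting (2) shows how bandwidth affects size.

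**Corollary 1.** *Let the plant be smooth, and let $\varepsilon=\mu\to0$ with delays given by (2). There are $\varepsilon$-generators with at most $\varepsilon^{-n(1+h_*/(2\beta))-o(1)}$ nodes, and this exponent is exact for the plants (5). The systems of Theorem 3(b) need at least $\varepsilon^{-n(1+h^\circ/\beta)+o(1)}$ states.*

## 5 NCS Symbolic Control Design

We now address Problem 1. Smoothness is not needed in this section. Let $W$ be the finite set of grid points whose cells meet $\mathcal B_\varepsilon(X_Q)$. Choose $X$ containing $F_u(\operatorname{cell}(w))$ for all $w\in W$ and $u\in\mathbf U$. Let $G$ be a $\theta$-generator on $X$, with $0<2\theta<\varepsilon$.

Let $P(w,u)$ be the set of words $y$ of $G_u$ with $\operatorname{dist}(y_1,F_u(\operatorname{cell}(w)))\le\theta$. For $A\subseteq X_Q$ and a word $y$ of length $N$, let $A\cdot y$ be the set of endpoints of paths $q_0,\dots,q_N$ of $Q$ such that $q_0\in A$ and $\|y_i-q_i\|\le\varepsilon-\theta$ for $i\in[1;N]$.

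The controller sees neither the delay nor the intermediate samples, so it keeps a family of such sets.

**Definition 5.** A *position* is a triple $(w,u,\mathcal A)$, where $w\in W$, $u\in\mathbf U$, and $\mathcal A$ is a nonempty family of subsets of $X_Q$. It is *safe* if $A\cdot y\ne\varnothing$ for all $A\in\mathcal A$ and $y\in P(w,u)$. Its *$v$-successor* for $w'\in W$ is $(w',v,\mathcal A')$, provided the following family is nonempty:
$$
\mathcal A'=\{A\cdot y:\ A\in\mathcal A,\ y\in P(w,u)\text{ of length}\ge N_{\min},\ \operatorname{dist}(y_{\rm last},\operatorname{cell}(w'))\le\theta\}.
$$
Let $\Xi$ be the largest set of safe positions in which every position has an input $v$ with all its $v$-successors in $\Xi$. Let $h_C$ select such an input, and let $f_C$ return the corresponding successor. Finally, put
$$
A_w=\{q\in X_Q^0:\operatorname{cell}(w)\subseteq\mathcal B_\varepsilon(q)\},\qquad\xi(w)=(w,\tilde u_0,\{A_w\}),\qquad\mathbf X_0=\bigcup_{w:\,\xi(w)\in\Xi}\operatorname{cell}(w).
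$$

Safety and successors are determined by reachability in the product of $G_u$ with the subsets of $X_Q$, so the words need not be listed. The set $\Xi$ is found by repeatedly deleting positions.

To describe when the design succeeds, we introduce a relaxed loop $\Sigma^\theta$ in which uncertainty enters only at transmissions. At iteration $k$, with held input $u$, it produces any $u$-segment of admissible length whose first sample is within $2\theta$ of $F_u(\operatorname{cell}(w_k))$. The next measurement is any grid point whose cell is within $2\theta$ of the last sample. A *strategy* is any rule that assigns $v_k$ to $(w_1,\dots,w_k)$.

**Theorem 4.**

*(a) The controller of Definition 5, started at $\xi(w_1)$, solves Problem 1 on $\mathbf X_0$. It has at most $|W|\,|\mathbf U|\,2^{2^{|X_Q|}}$ states.*

*(b) Let $w\in W$. Suppose that, under some strategy, the samples $z_1,z_2,\dots$ of every run of $\Sigma^\theta$ with $w_1=w$ follow, within $\varepsilon-2\theta$, a run of $Q$ with $q_0\in A_w$. Then $\operatorname{cell}(w)\subseteq\mathbf X_0$.*

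*(c) Suppose that $V$ exists as in [1] and that $2\mu<\varepsilon$. There is $\theta_0>0$, independent of the delay bounds, such that the following holds for $\theta\le\theta_0$. If some strategy keeps every run of $S_*$ from $(w,\tilde u_0)$ within $\mu$ of a run of $Q$ starting in $X_Q^0$, then $\operatorname{cell}(w)\subseteq\mathbf X_0$.*

*Proof.* (a) We show by induction that $\xi_k=(w_k,v_{k-1},\mathcal A_k)$ lies in $\Xi$ and that some $A\in\mathcal A_k$ has the following property: each element of $A$ ends a path of $Q$ from $X_Q^0$ that follows $z_0,\dots,z_{M_k}$ within $\varepsilon$. This holds for $k=1$.

The sample $z_{M_k+1}$ lies in $X$ because $w_k\in W$. Suppose that the first $j$ new samples of iteration $k$ lie in $X$. By (G1), they are within $\theta$ of some $y\in P(w_k,v_{k-1})$. Safety gives $A\cdot y\ne\varnothing$. Hence $z_{M_k+j}\in\mathcal B_\varepsilon(X_Q)$, and the next sample also lies in $X$.

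At the end of the iteration we obtain $w_{k+1}\in W$ and a nonempty set $A\cdot y\in\mathcal A_{k+1}$ with the required property. Thus every finite prefix of $(z_s)$ is followed by a path of $Q$, and König's lemma gives an infinite run. The bound on the number of states counts all positions.

(b) Consider the positions reached from $\xi(w)$ when the strategy chooses the inputs. Let $(w_k,v_{k-1},\mathcal A)$ be one of them, and take $A\in\mathcal A$ and $y^k\in P(w_k,v_{k-1})$. Then $A=A_w\cdot y^1\cdots y^{k-1}$ for words compatible with the measurements $w_1,\dots,w_k$.

By (G2), replace each $y^j$, $j\le k$, by a segment within $\theta$ of it. Prolong the last segment to length $N_{\min}$ if necessary. The result begins a run of $\Sigma^\theta$ under the strategy. Some run of $Q$ from $A_w$ follows it within $\varepsilon-2\theta$, and hence follows the words within $\varepsilon-\theta$. Thus $A\cdot y^k\ne\varnothing$.

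All reached positions are therefore safe, and each has an input whose successors are again reached. They all belong to $\Xi$.

(c) The distances $\operatorname{dist}(F_u(\operatorname{cell}(b)),\operatorname{cell}(b'))$, for $b\in W$, $b'\in\mu\mathbb Z^n$ and $u\in\mathbf U$, have a least positive value. Choose $4\theta_0$ smaller than both this value and $\varepsilon-2\mu$.

Take a run of $\Sigma^\theta$ under the strategy. Quantize its samples, using $w$ at time 0 and $w_{k+1}$ for the last sample of iteration $k$. For consecutive grid points $b,b'$, the distance above is at most $4\theta$, so it is zero if $b\in W$. In that case some $x$ satisfies $\|x-b\|\le\mu$ and $\|F_u(x)-b'\|\le\mu$. Therefore
$$
V([F_u(b)]_\mu,b')\le V(F_u(b),F_u(x))+2\gamma(\mu)\le(e^{\lambda\tau}+2)\gamma(\mu),
$$
which is (3).

Every prefix satisfying (3) extends to a run of $S_*$ under the strategy. Its last point is then within $\mu$ of $X_Q$ and belongs to $W$. By induction, the whole quantized sequence is such a run, and it is within $\mu$ of a run $(q_s)$ of $Q$. We have $q_0\in A_w$, and the original samples are within $2\mu+2\theta\le\varepsilon-2\theta$ of $(q_s)$. Part (b) applies. ∎

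## 6 Application to a Remotely Controlled Robot

Consider the single-track vehicle of [1, Section 6], normalized so that $X=[-1,1]^3$, with $|\mathbf U|=50$. Under a constant input, its position $p$ and normalized heading $\psi$ are
$$
p(t)=p(0)+\operatorname{Rot}(\pi\psi(0))\,q_u(t),\qquad\psi(t)=\psi(0)+\omega_ut,
$$
where $q_u$ and $\omega_u$ depend only on the input.

If a segment of length $N$ lies in $X$, then $q_u(i\tau)$ has Euclidean norm at most $2\sqrt2$ for $i<N$. Initial errors of $\theta/2$ in position and $\theta/18$ in heading therefore move the segment by at most $\theta/2+2\sqrt2\pi\theta/18<\theta$. For integer $1/\theta$, we obtain a $\theta$-generator by simulating the plant from $(2/\theta)^2(18/\theta)=72\theta^{-3}$ initial points per input. It has $72|\mathbf U|N_{\max}\theta^{-3}$ nodes, and $S(G)$ has at most $|\mathbf U|$ times as many states with output in $X$.

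At zero velocity $F_u$ is the identity. By the observation following (3), $S_*$ has at least $|\mathbf U|\,(2/\mu-4(N_{\max}-1))^3\,125^{N_{\max}-1}$ states with output in $X$. For $\mu=\theta=0.005$ these formulas give:

| $N_{\max}$ | states of $S_*$ in $X$ | states of $S(G)$ in $X$ | nodes of $G$ |
|---|---|---|---|
| 3 | $\ge4.7\cdot10^{13}$ | $\le4.4\cdot10^{12}$ | $\le8.7\cdot10^{10}$ |
| 10 | $\ge1.7\cdot10^{28}$ | $\le1.5\cdot10^{13}$ | $\le2.9\cdot10^{11}$ |

The model $S_*$ can also be stored as a layered graph on the grid, with about one ninth as many nodes as $G$. That graph violates (G2), whereas every word of $G$ is an exact trajectory.

## 7 Conclusions

We strengthened the approximation theorem of [1] by removing its Lyapunov hypothesis and adding a converse over each iteration. For smooth plants on compact regions, the number of nodes needed grows with the delay at no more than half the entropy of the non-transversal set. This rate is optimal in the worst case in every dimension $n\ge4$.

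The bounds concern nodes. We do not claim the same rate for edges or for construction time. The exact exponent of an arbitrary plant remains open.

## Appendix

**Definition 6** [1]. A relation between the states of systems $S_1$ and $S_2$ is a *strong alternating $\varepsilon$-approximate simulation* if:

- (i) every initial state of $S_1$ is related to an initial state of $S_2$;
- (ii) related states have outputs at distance at most $\varepsilon$;
- (iii) whenever $x_1$ is related to $x_2$ and $v$ is enabled at $x_1$, the input $v$ is enabled at $x_2$, and every $v$-successor of $x_2$ is related to some $v$-successor of $x_1$.

We write $S_1\preceq_\varepsilon^{s,\rm alt}S_2$ when such a relation exists.

The proofs use the following published results. In (T2)–(T4), $F$ is a smooth diffeomorphism onto its image and $\Lambda$ is a nonempty compact set with $F(\Lambda)=\Lambda$.

**(T1) Yomdin–Gromov lemma** [11], [12, Section 3]. For all $n,d$ there is $A_1\ge1$ with the following property. Let $g:[0,1]^n\to\mathbb R^n$ be $C^d$ with $|g|_d\le A$, where $A\ge1$, and let $B$ be a ball of radius 1. Then $g^{-1}(B)$ is covered by the images of at most $A_1A^{n/d}$ maps $\psi:[0,1]^n\to[0,1]^n$ with $|\psi|_d\le1$ and $|g\circ\psi|_d\le1$.

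**(T2) Variational principle** [20]. The topological entropy of $F$ on $\Lambda$ is the supremum of the entropies of the ergodic invariant probability measures on $\Lambda$.

**(T3) Multiplicative ergodic theorem** [21]. For each such measure $\nu$ there are real numbers $\chi_1,\dots,\chi_n$ such that, for $\nu$-almost every $x$, some basis $v_1,\dots,v_n$ satisfies $\frac1k\ln\|DF^k(x)v_j\|\to\chi_j$, and $\frac1k\ln|\det DF^k(x)|\to\sum_j\chi_j$.

**(T4) Katok's formula** [19, Theorem 1.1]. For each such measure $\nu$, let $\mathcal N(N,\rho)$ be the least number of $\rho$-balls in the metric $\max_{0\le i<N}\|F^i(x)-F^i(x')\|$ that cover a set of measure at least $1/2$. Then the entropy of $\nu$ equals $\lim_{\rho\to0}\liminf_{N\to\infty}\frac1N\ln\mathcal N(N,\rho)$.

**(T5) Young's theorem** [18]. Every continuous flow on a compact surface has zero topological entropy.
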